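# On the Worst-Case Cost of Additional Samples in the Randomized Linear Program for Network Revenue Management

Claude

*Autonomous unpublished manuscript*

**Abstract**

The randomized linear program obtains bid prices by averaging the dual solutions of $K$ sampled linear programs. Its known asymptotic optimality concerns a fixed network and a fixed $K$. We study how far this guarantee extends to sparse networks of any size with arbitrary fares, where all capacities and expected demands are of order $\alpha$ and the arrival rates neither spike nor die out. If the bid prices are recomputed at every request, then for large $K$ and $\alpha$, the worst-case fraction of revenue lost lies between constant multiples of $\min\{1,K/(\sqrt\alpha\log^2K)\}$ and $K/\sqrt\alpha$. Thus, the worst-case loss grows almost linearly with the number of samples. The lower bound holds for every choice of dual solutions and every tie-breaking rule. If the bid prices are computed once, then $O(\log\alpha)$ flight legs suffice to reduce the revenue to a fraction $2^{-K}+O(1/\sqrt\alpha)$ of the optimum. On this class of problems, a tolerance in the acceptance rule removes both failures.

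Keywords: Revenue Management, Bid Prices, Sampling, Lower Bounds.

---

A bid price policy sells an itinerary when its fare covers the prices assigned to the seats that it uses. The randomized linear program of Talluri and van Ryzin (1999) finds these prices by sampling the future demand $K$ times, solving a linear program for each sample and averaging the dual solutions. The average estimates a gradient of the expected perfect hindsight revenue. It is therefore natural to regard $K$ as a purely computational parameter, with larger values giving better prices.

Topaloglu (2007) proves that these bid prices, computed once, are asymptotically optimal when the capacities and expected demands are multiplied by $\alpha\to\infty$. He fixes the network and $K$, and assumes that the deterministic linear program has a unique dual or primal solution. His proof shows that, with probability approaching one, all $K$ samples return optimal dual solutions of the deterministic linear program. The resulting bound deteriorates as the network grows and, curiously, as $K$ grows. His experiments recompute the bid prices at every request and find that additional samples help. One may therefore suspect that both dependences are artifacts of the proof. We show that they reflect real failures. Recomputing removes the dependence on the size of the network, but it leaves a nearly linear dependence on $K$.

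Much more is known about the deterministic linear program. Talluri and van Ryzin (1998) prove the asymptotic optimality of its bid prices. Cooper (2002) shows that recomputing an allocation can reduce revenue. Jasin and Kumar (2013) show that recomputed booking limits and bid prices can lose $\Omega(\sqrt\alpha)$. When the recomputed primal solution supplies acceptance probabilities, the loss on a fixed network is bounded under nondegeneracy (Jasin and Kumar 2012) and is of order $\sqrt\alpha$ in the worst case (Bumpensanti and Wang 2020). The latter paper and Vera and Banerjee (2021) obtain bounded loss with other policies, where the bound depends on the network.

Among methods that use samples, Kunnumkal, Talluri and Topaloglu (2012) extend the randomized linear program to no-shows. Besbes, Kanoria and Kumar (2022) analyze a policy that averages sampled objective values, and they note that the earlier methods based on averaged dual solutions come without regret guarantees. Ghuge, Singla and Wang (2025) show that a different pricing rule is near optimal with one sample and polylogarithmic capacities. We know of no earlier lower bound for the randomized linear program that increases with $K$.

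Our contributions are as follows. They concern the class of sparse problems with regular arrivals defined in Section 1. 1) With recomputation, the fraction of revenue lost is $O(K/\sqrt\alpha)$, uniformly in the fares and the size of the network and without any uniqueness assumption. 2) Our main result is that, for large $K$ and $\alpha$, this bound is tight up to a factor of order $\log^2K$ until the loss becomes a constant fraction. In particular, there are problems on which one sample earns a fraction $1-O(1/\sqrt\alpha)$ of the optimum, whereas every $K\ge\sqrt\alpha\log^2\alpha$ loses a constant fraction, as does the exact expected dual solution. 3) Without recomputation and with $K$ fixed, asymptotic optimality extends to networks with up to $(1/2-\epsilon)\log_2\alpha$ legs and fails with $3\log_2\alpha+14$ legs. 4) Treating small margins as ties gives a loss of $O(1/\sqrt\alpha)$ for every $K$, with or without recomputation.

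Sections 1 and 2 describe the problems and the heuristics. Sections 3 and 4 prove the upper and lower bounds for recomputed bid prices. Section 5 considers bid prices that are computed once, and Section 6 analyzes the tolerance.

## 1 Problem Formulation

We have a set of flight legs $\mathcal L$ and a set of products $\mathcal J$, and sales take place over $[0,1]$. Leg $i$ has an integer capacity $c_i$. Product $j$ has a fare $f_j>0$ and uses $a_{ij}\in\{0,1\}$ seats on leg $i$. We write $a_j=\{a_{ij}:i\in\mathcal L\}$. Requests arrive according to independent Poisson processes with intensities $\lambda_j(\cdot)$, and each is accepted or rejected on arrival. We let $\Lambda_j(t)=\int_t^1\lambda_j(s)\,ds$ and $\Lambda_j=\Lambda_j(0)$. The vector of remaining capacities is $x_t$, and the maximum expected revenue is $V$.

For a positive integer $\alpha$, we let $\mathcal P^\alpha$ be the class of problems with the following properties.

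- **(A1)** Each product uses between one and three legs. Each leg is used by between one and four products.
- **(A2)** All $c_i$ and $\Lambda_j$ lie in $[\alpha,8\alpha]$.
- **(A3)** We have $\lambda_j(t)\le2\Lambda_j$ and $\Lambda_j(t)\ge(1-t)\Lambda_j/2$ for all $j$ and $t$.

Stationary arrivals satisfy (A3). The fares and the number of legs are unrestricted. Throughout, logarithms have base 2, and $C$ denotes a positive absolute constant that may change from one use to the next.

We let $F_i$ be the largest fare among the products that use leg $i$, and we define $\phi_j=\sum_ia_{ij}F_i$ and $f_\Sigma=\sum_jf_j$. By (A1),

$$f_j\le\phi_j,\qquad \sum_iF_i\le3f_\Sigma,\qquad\sum_j\phi_j\le12f_\Sigma.\tag{1}$$

We also define $h(t)=\sqrt{\alpha(1-t)}$. If $N_j$ is Poisson with mean $\Lambda_j(t)$, then (A2) and (A3) give

$$\mathbb E\{[\Lambda_j(t)-N_j]^+\}\le\sqrt{\Lambda_j(t)}\le4h(t).\tag{2}$$

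## 2 Bid Price Heuristics

For capacities $x$ and demands $\ell$, we let

$$L(x,\ell)=\max\Big\{\sum_jf_jy_j\;:\;\sum_ja_jy_j\le x,\;\;0\le y\le\ell\Big\}.\tag{3}$$

The deterministic linear program is $L(c,\Lambda)$. The expected sales of any policy are feasible for it, and so is the vector with $y_j=\alpha/4$ for all $j$. Hence,

$$V\le L(c,\Lambda),\qquad \alpha f_\Sigma/4\le L(c,\Lambda)\le8\alpha f_\Sigma.\tag{4}$$

For bid prices $\mu\ge0$, we call $r_j(\mu)=f_j-a_j\cdot\mu$ the *margin* of product $j$. Its positive and negative parts are $r_j^+(\mu)$ and $r_j^-(\mu)$. The optimal dual solutions of (3) are the minimizers over $\mu\ge0$ of

$$g(\mu;x,\ell)=x\cdot\mu+\sum_j\ell_j\,r_j^+(\mu).$$

For every feasible $y$, we have

$$g(\mu;x,\ell)-f\cdot y=\mu\cdot\Big(x-\sum_ja_jy_j\Big)+\sum_j\big[y_j\,r_j^-(\mu)+(\ell_j-y_j)\,r_j^+(\mu)\big].\tag{5}$$

Therefore, every optimal $y$ and every optimal $\mu$ satisfy complementary slackness. A leg with unused seats has price zero, a positive margin implies $y_j=\ell_j$, and a negative margin implies $y_j=0$. If $x_i>0$, then every optimal $\mu$ has $\mu_i\le F_i$. If $x_i=0$, then truncating $\mu_i$ at $F_i$ preserves optimality and affects no sale. We thus always take $\mu_i\le F_i$.

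At time $t$, the *randomized bid price heuristic* draws independent samples $N^1,\dots,N^K$ of the demand over $[t,1]$. It selects an optimal dual solution $\mu^k$ of each $L(x_t,N^k)$ and computes their average $\bar\mu$. Subject to capacity, it accepts a request for product $j$ if $r_j(\bar\mu)>0$ and rejects it if $r_j(\bar\mu)<0$. If $r_j(\bar\mu)=0$, then it follows the rule of Topaloglu (2007) and accepts with probability $y^0_j/\Lambda_j(t)$, where $y^0$ is optimal for $L(x_t,\Lambda(t))$. The optimal solutions may be selected in any way that does not depend on the product being requested.

We let $R_K$ be the expected revenue when this computation is repeated with fresh samples at every request. We let $B_K$ be the expected revenue when the bid prices and probabilities from time 0 are used throughout.

We allow two extreme values of $K$. For $K=\infty$, the vector $\bar\mu$ is the expectation of the sampled dual solution. For $K=0$, every request is treated as a tie. By complementary slackness, this is the deterministic bid price heuristic.

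## 3 Upper Bound for Recomputed Bid Prices

In this section and the next, we show that there is an absolute constant $K_0$ such that

$$\frac1C\min\Big\{1,\frac{K}{\sqrt\alpha\,\log^2K}\Big\}\;\le\;\sup_{\mathcal P^\alpha}\Big\{1-\frac{R_K}{V}\Big\}\;\le\;\frac{CK}{\sqrt\alpha}\tag{6}$$

for all integers $K,\alpha\ge K_0$.

For acceptance probabilities $z\in[0,1]^{\mathcal J}$, we measure the disagreement between $z$ and the bid prices $\nu$ by

$$\Delta(z,\nu,\ell)=\sum_j\ell_j\big[z_j\,r_j^-(\nu)+(1-z_j)\,r_j^+(\nu)\big].$$

The next lemma bounds the loss of any policy by its disagreement with suitable reference prices. Charging each decision against a benchmark is in the spirit of Vera and Banerjee (2021). The quadratic smoothing of the dual is a standard device; see Nesterov (2005).

**Lemma 1** *For each problem in $\mathcal P^\alpha$, there are prices $\nu(x,t)$ with $0\le\nu_i(x,t)\le F_i$ and*

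$$g(\nu(x,t);x,\Lambda(t))\le L(x,\Lambda(t))+2h(t)f_\Sigma\tag{7}$$

*for which the following holds. If a policy accepts a request for product $j$ at time $t$ with probability $z_j(t)$ given the past, then its expected revenue $\Pi$ satisfies*

$$L(c,\Lambda)-\Pi\le C\sqrt\alpha f_\Sigma+4\,\mathbb E\int_0^1\frac{\Delta(z(t),\nu(x_t,t),\Lambda(t))}{1-t}\,dt.$$

**Proof** For $t<1$, we let $\nu=\nu(x,t)$ be the unique minimizer in

$$\Phi(x,t)=\min_{0\le\nu\le F}\Big\{g(\nu;x,\Lambda(t))+\frac{h(t)}2\sum_i\frac{\nu_i^2}{F_i}\Big\}.$$

Evaluating the objective at an optimal dual solution gives $L(x,\Lambda(t))\le\Phi(x,t)\le L(x,\Lambda(t))+h(t)\sum_iF_i/2$. This implies (7).

By strong convexity, the objective at any feasible point $\nu+\delta$ is at least $\Phi(x,t)+h(t)\sum_i\delta_i^2/(2F_i)$. Replacing $x$ with $x-a_j$ subtracts $a_j\cdot(\nu+\delta)$. Minimizing over $\delta$, we obtain

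$$f_j+\Phi(x-a_j,t)-\Phi(x,t)\ge r_j(\nu)-\frac{\phi_j}{2h(t)}.\tag{8}$$

The function $\Phi(x,\cdot)$ is locally Lipschitz on $[0,1)$. For almost every $t$, the envelope theorem gives

$$\partial_t\Phi(x,t)\ge-\sum_j\lambda_j(t)\,r_j^+(\nu)-2|h'(t)|f_\Sigma.\tag{9}$$

We apply Dynkin's formula to the sum of $\Phi(x_t,t)$ and the revenue collected by time $t$. Since $0\le\Phi(x,t)\le\sum_jf_j\Lambda_j(t)\to0$ as $t\to1$, (8) and (9) yield

$$\Phi(c,0)-\Pi\le\mathbb E\int_0^1\Big\{\sum_j\lambda_j(t)\Big[r_j^+(\nu)-z_j(t)\,r_j(\nu)+\frac{\phi_j}{2h(t)}\Big]+2|h'(t)|f_\Sigma\Big\}dt,$$

where $\nu=\nu(x_t,t)$. By (1) and $\lambda_j(t)\le16\alpha$, the terms involving $h$ integrate to at most $C\sqrt\alpha f_\Sigma$. For the other terms, we use $r^+-zr=zr^-+(1-z)r^+\ge0$ and the bound $\lambda_j(t)\le4\Lambda_j(t)/(1-t)$ from (A3). Finally, $\Phi(c,0)\ge L(c,\Lambda)$. □

The next proposition gives the upper bound in (6).

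**Proposition 2** *For every problem in $\mathcal P^\alpha$ and every finite $K\ge0$, we have $L(c,\Lambda)-R_K\le C(K+1)\sqrt\alpha f_\Sigma$. Consequently, $1-R_K/V\le C(K+1)/\sqrt\alpha$.*

**Proof** We condition on the past at time $t$ and write $x=x_t$, $\ell=\Lambda(t)$ and $\nu=\nu(x,t)$. We let $y^k$ be optimal for $L(x,N^k)$, and we let $\hat z_j$ be the acceptance probability given the samples and the selected solutions.

If $r_j(\bar\mu)>0$, then some sample has a positive margin, so that $y_j^k=N_j^k$ for some $k$. Similarly, $r_j(\bar\mu)<0$ implies that $y_j^k=0$ for some $k$. If capacity is lacking for product $j$, then $\hat z_j=y_j^0=0$. In all cases,

$$\ell_j\hat z_j\le y_j^0+\sum_{k=1}^K\Big(y_j^k+[\ell_j-N_j^k]^+\Big),$$

$$\ell_j(1-\hat z_j)\le\ell_j-y_j^0+\sum_{k=1}^K\Big(N_j^k-y_j^k+[\ell_j-N_j^k]^+\Big).$$

We multiply these inequalities by $r_j^-(\nu)$ and $r_j^+(\nu)$, respectively, and add over $j$. Using (5) and $|r_j(\nu)|\le\phi_j$, we obtain

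$$\Delta(\hat z,\nu,\ell)\le g(\nu;x,\ell)-L(x,\ell)+\sum_{k=1}^K\Big(g(\nu;x,N^k)-L(x,N^k)+\sum_j\phi_j[\ell_j-N_j^k]^+\Big).$$

We have $\mathbb E\{g(\nu;x,N^k)\}=g(\nu;x,\ell)$. Truncating $y^0$ at $N^k$ shows that $L(x,N^k)\ge L(x,\ell)-\sum_jf_j[\ell_j-N_j^k]^+$. Since $\Delta$ is affine in its first argument, (1), (2) and (7) give

$$\Delta(z(t),\nu,\ell)\le54(K+1)\,h(t)f_\Sigma.$$

Lemma 1 and $\int_0^1h(t)/(1-t)\,dt=2\sqrt\alpha$ prove the first claim. The second follows from (4). □

## 4 Lower Bound for Recomputed Bid Prices

The factor $K$ above comes from a union bound, which allows a single sample to determine a decision. This is what happens when a product has margin zero in the other samples. The sign of the average is then set by the exceptional sample, however small its weight.

We build $2^n$ small markets. In each, there are cheap products that should be refused, but one of them has a nonnegative margin in almost every sample. The rest of the network turns the sampled demand into $n$ random bits. These bits select one market and make the margin there strictly positive. With $2^n$ samples, every market has a constant chance of being selected at least once.

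That packing linear programs can simulate circuits is known from complexity theory; see Trevisan and Xhafa (1998). The markets exploit the fact that additive bid prices can understate the opportunity cost of a sale, which is discussed by Talluri and van Ryzin (1998) and Bertsimas and Popescu (2003).

### 4.1 Construction of the Network

We let $b=4\alpha$. A product that we call *plentiful* has $\Lambda_j=2b$. A demand vector $\ell$ is *ample* if $\ell_j>b$ for every plentiful product. In particular, $\Lambda$ is ample. We write $y(j)$ for $y_j$ when convenient.

**Coins.** A coin of depth $d$ has legs $I_0,\dots,I_d$ with capacity $2b$, and legs $U_0,U_0',\dots,U_d,U_d'$ and $G^1$ with capacity $b$. We write $G^0=U_d'$ and call $G^0$ and $G^1$ the *gates*. We let $\theta_k=5\cdot2^{d-k}-2$, so that $\theta_d=3$ and $\theta_{k-1}=2\theta_k+2$. The products are as follows.

| Product | Legs | Fare |
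|---|---|---|
| $s$ | $I_0$ | $\theta_{-1}$ |
| $o_k$, for $0\le k\le d$ | $I_k,U_k,U_k'$ | $2\theta_k+1$ |
| $u_k$, for $0\le k<d$ | $U_k,I_{k+1}$ | $\theta_k$ |
| $u_k'$, for $0\le k<d$ | $U_k',I_{k+1}$ | $\theta_k$ |
| $u_d$ | $U_d,G^1$ | $3$ |

The *source* $s$ has $\Lambda_s=2b$ but is not counted as plentiful. All other products are plentiful. We say that the coin *shows 0* if $\ell_s\ge2b$ and *shows 1* if $\ell_s\le2b-b/2^d$.

**Lemma 3** *Assume that $\ell$ is ample and that the legs of the coin have their initial capacities. Assume that outside products use no leg of the coin except the gates, and that any seats they hold there can be freed at a cost below 3 per seat without changing the variables of the coin. Then all optimal solutions of (3) agree on the variables of the coin. If the coin shows $\beta$, then its products leave $G^\beta$ empty and fill $G^{1-\beta}$.*

**Proof** We fix an optimal $y$. Since $s$ has a higher fare than $o_0$, we have $y(s)=\min\{\ell_s,2b\}$. This leaves $\sigma_0=[2b-\ell_s]^+$ seats of $I_0$ for $o_0$.

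Suppose that $\sigma_k$ seats of $I_k$ are left for $o_k$. Then $y(o_k)=\min\{\sigma_k,b\}$. Otherwise, we could increase $y(o_k)$ and free the necessary seats on $U_k$ and $U_k'$ at a total cost of at most $2\theta_k$ per unit.

Next, $y(u_k)=b-y(o_k)$. Otherwise, we could increase $y(u_k)$ and free seats on its second leg. The unit cost is $2\theta_{k+1}+1<\theta_k$ if $k<d$, and it is below 3 if $k=d$. For $k<d$, the same argument applies to $u_k'$, so that $\sigma_{k+1}=2y(o_k)$.

By induction, $y(o_d)=\min\{2^d\sigma_0,b\}$ and $y(u_d)=b-y(o_d)$. □

A Poisson variable with integer mean $M$ has median $M$ (Choi 1994). By Stirling's formula, it takes each value with probability at most $1/\sqrt{2\pi M}$. Therefore, when $\ell_s$ is Poisson with mean $2b$,

$$\mathbb P\{\text{coin shows }0\}\ge\frac12,\qquad\mathbb P\{\text{coin shows }1\}\ge\frac12-\frac{\lceil b/2^d\rceil}{3\sqrt b}.\tag{10}$$

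We now fix $n\ge8$ with $2^n\le\alpha$, and we take $n$ coins of depth $d=\lceil\log(4n\sqrt b)\rceil$. The gates of coin $k$ are $G_k^0$ and $G_k^1$. Since $\sqrt b\ge4n$, we have $\lceil b/2^d\rceil\le\sqrt b/(2n)$. Hence, for every $\omega\in\{0,1\}^n$,

$$\mathbb P\{\text{the coins show }\omega\}\ge2^{-n}\Big(1-\frac1{3n}\Big)^n\ge\frac23\,2^{-n}.\tag{11}$$

**Tree.** For each binary string $\omega$ of length $0,\dots,n-1$, we add a leg $T_\omega$. For each string of length $1,\dots,n$, we add a leg $Z_\omega$. All of these legs have capacity $b$. If $\omega$ has length $k\ge1$ and is obtained by appending the digit $\beta$ to $\omega'$, then we add the following plentiful products.

- Product $e_\omega$ uses $T_{\omega'}$, $G_k^\beta$ and $Z_\omega$. Its fare is $3-(2k-1)/(2n)$.
- If $k<n$, product $p_\omega$ uses $Z_\omega$ and $T_\omega$. Its fare is $3-k/n$.

These fares lie in $(2,3)$ and decrease strictly as we move down the tree.

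**Markets.** For each $\omega\in\{0,1\}^n$, we add a market with four legs of its own, labeled 1, 2, 3 and 4. Leg 1 has capacity $2\alpha+1$, and the others have capacity $2\alpha$. The market has five products.

- Products $H_{13}$, $H_{14}$ and $H_{24}$ are plentiful and have fare 2. Each uses $Z_\omega$ and the two legs in its subscript.
- The *cheap* products $A$ and $B$ have fare 1 and expected demand $\alpha$. Product $A$ uses legs 1 and 2, and product $B$ uses legs 3 and 4.

We call the coins, the tree and the markets together the *preliminary network*.

**Lemma 4** *In the preliminary network, assume that $\ell$ is ample, that the coins show $\omega$, and that the legs of the coins and the tree have their initial capacities. Then every optimal solution of (3) has $y(e_\omega)=b$.*

**Proof** We show by induction on $k$ that, among the strings $\eta$ of length $k$, we have $y(e_\eta)=b$ for the prefix of $\omega$ and $y(e_\eta)=0$ for the others. We also show that $y(p_\eta)=b-y(e_\eta)$ when $k<n$.

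If $\eta$ differs from $\omega$ in its first $k-1$ digits, then the $T$ leg of $e_\eta$ is filled by another product, by the induction hypothesis. If $\eta$ differs from $\omega$ in digit $k$, then the gate of $e_\eta$ is filled by the coin, by Lemma 3. In both cases, $y(e_\eta)=0$.

If $\eta$ is the prefix of $\omega$, then the $T$ leg and the gate of $e_\eta$ carry nothing else, and all other products on $Z_\eta$ have lower fares. Hence, $y(e_\eta)=b$.

Finally, $p_\eta$ has a higher fare than the other products on $T_\eta$, so it takes all seats that $e_\eta$ leaves on $Z_\eta$. □

**Splitting the gates.** The gates are used by too many products to satisfy (A1), so we modify them. Suppose that a gate is used by products $1,\dots,\rho$. We replace it with legs $D_1,\dots,D_\rho$ and $D_1',\dots,D_{\rho-1}'$ of capacity $b$, and product $k$ uses $D_k$ in place of the gate. For each $k<\rho$, we add two plentiful products with fare 7. The first uses $D_k$ and $D_k'$, and the second uses $D_k'$ and $D_{k+1}$. Doing this for every gate gives the *final network*. We let $\kappa$ be the sum of $7(\rho-1)b$ over all gates.

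**Lemma 5** *Assume that $\ell$ is ample and that the gates and their replacements have capacity $b$.*

*(a) Every feasible solution of (3) in the preliminary network extends to one in the final network whose value is larger by $\kappa$.*

*(b) A feasible solution of value $v$ in the final network yields one of value at least $v-\kappa$ in the preliminary network, with the same sales of cheap products.*

*In particular, optimal solutions in the preliminary network extend to optimal solutions in the final network.*

**Proof** We consider one gate. For (a), we sell $y_1+\dots+y_k$ units of the new product on $(D_k',D_{k+1})$, and $b-y_1-\dots-y_k$ units of the new product on $(D_k,D_k')$.

For (b), we let $\xi=[y_1+\dots+y_\rho-b]^+$. Adding the constraints of the $D'$ legs, and separately those of the $D$ legs, shows that the new products sell at most $(\rho-1)b-\xi$ units. We drop these products and reduce $y_1,\dots,y_\rho$ by a total of $\xi$. All fares on a gate are at most 7, so the value falls by at most $7(\rho-1)b$. □

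Cheap products arrive at rate $\alpha$ over $[0,1]$. Every other product arrives at rate $2\Lambda_j$ over $[1/2,1]$ and has no earlier requests. The resulting problem on the final network belongs to $\mathcal P^\alpha$. It has at most $C(2^n+n\log\alpha)$ legs and products, and

$$f_\Sigma\le C(2^n+n2^d)\le C(2^n+n^2\sqrt\alpha).\tag{12}$$

### 4.2 Revenue Loss on the Network

We fix a market $\omega$ and a time $t<1/2$. Only cheap products have been sold, so the capacities required by Lemmas 4 and 5 are intact. We let $s_A$ and $s_B$ be the sales so far in this market. We call $A$ the *lagging* product if $s_A\le s_B$, and we call $B$ the lagging product otherwise. If $s_A+s_B<\alpha/2$, then the remaining capacities

$$x_1=2\alpha+1-s_A,\qquad x_2=2\alpha-s_A,\qquad x_3=x_4=2\alpha-s_B$$

all exceed $3\alpha/2$.

**Lemma 6** *Assume that $t<1/2$ and $s_A+s_B<\alpha/2$. Let $r$ be the margin of the lagging product under any optimal dual solution of $L(x_t,N)$.*

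*(a) We always have $r\ge-3$.*

*(b) If $N$ is ample, then $r\ge0$.*

*(c) If $N$ is ample, the coins show $\omega$, and the sampled demand for the lagging product is at most $3\alpha/2$, then $r=1$.*

**Proof** Part (a) holds because $F_i=2$ on the four legs.

For (b), we let $y$ and $\mu$ be optimal. Each $H$ product sells at most $b$ units, which is less than its demand. Its margin is therefore at most zero, and it equals zero if the product is sold.

Suppose that $A$ is lagging, so that $x_1\ge x_3+1$ and $x_2\ge x_4$. If $r<0$, then $y(A)=0$ and $\mu_1+\mu_2>1$. Legs 1 and 2 together carry

$$y(H_{13})+y(H_{14})+y(H_{24})\le x_3+x_4<x_1+x_2.$$

Hence, one of these two legs has price zero, while the other has a positive price and is full.

- If $\mu_1>0=\mu_2$, then $y(H_{14})=x_1-y(H_{13})\ge x_1-x_3>0$. Thus, $H_{14}$ has margin zero, and $H_{24}$ has margin $\mu_1>0$.
- If $\mu_2>0=\mu_1$, then $y(H_{24})=x_2>0$. Thus, $H_{24}$ has margin zero, and $H_{14}$ has margin $\mu_2>0$.

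Both cases are contradictions. If $B$ is lagging, then $x_4\ge x_2+1$ and $x_3\ge x_1$. The same argument applies after exchanging legs 1 and 4, and legs 2 and 3.

For (c), Lemmas 4 and 5 give an optimal solution in which $e_\omega$ fills $Z_\omega$. This solution sells no $H$ product in the market, so both legs of the lagging product have unused seats. Their prices are zero in every optimal dual solution. □

The next proposition is our main result.

**Proposition 7** *There is an absolute constant $n_0$ such that, for $n\ge n_0$ and $\alpha\ge2^n$, the problem constructed above satisfies*

$$1-\frac{R_K}{V}\ge\frac1C\min\Big\{1,\frac{2^n}{n^2\sqrt\alpha}\Big\}\qquad\text{for all }2^n\le K\le\infty.$$

*This holds for every selection of optimal dual solutions, and it remains true under any other tie-breaking rule.*

**Proof** By taking $n_0$ large, we may assume that $\alpha$ is large. We first show that, under the assumptions of Lemma 6, a request for the lagging product is accepted with probability at least $1/15$.

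We let $q$ be the probability that a sample is not ample. By the Chernoff bound, a Poisson variable with mean $2b$ is at most $b$ with probability at most $e^{-b/4}$. Hence, $q\le C\alpha e^{-\alpha}$.

We let $\pi$ be the probability that a sample meets the three conditions in Lemma 6(c). These conditions involve disjoint sets of products and are therefore independent. By (11) and Chebyshev's inequality,

$$\pi\ge(1-q)\cdot\frac23\,2^{-n}\cdot\Big(1-\frac4\alpha\Big)\ge2^{-n-1}\ge\frac1{2\alpha}.$$

If $K=\infty$, then the average margin is at least $\pi-3q>0$, and the request is accepted.

If $K$ is finite, we let $X$ count the samples that meet the conditions in Lemma 6(c), and we let $Y$ count those that are not ample. The margins add up to at least $X-3Y$. Since $K\pi\ge1/2$, the Paley–Zygmund and Markov inequalities give

$$\mathbb P\Big\{X>\frac{K\pi}2\Big\}\ge\frac14\cdot\frac{K\pi}{1+K\pi}\ge\frac1{12},\qquad\mathbb P\Big\{3Y\ge\frac{K\pi}2\Big\}\le\frac{6q}\pi\le\frac1{60}.$$

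The average margin is thus strictly positive with probability at least $1/15$.

We now let $S$ be the number of cheap sales in one market by time $1/2$. Until their number reaches $\alpha/2$, these sales occur at rate at least $\alpha/15$. Therefore,

$$\mathbb E\{S\}\ge\max\Big\{\frac\alpha{30}\,\mathbb P\{S<\alpha/2\},\;\frac\alpha2\,\mathbb P\{S\ge\alpha/2\}\Big\}\ge\frac\alpha{60}.\tag{13}$$

It remains to show that these sales are costly. We apply Lemma 5(b), with $\ell=\Lambda$, to the expected total sales of the heuristic. This gives a feasible solution $y$ of the deterministic linear program in the preliminary network, with value at least $R_K-\kappa$. By (13), it has $y(A)+y(B)\ge\alpha/60$ in every market.

We let $H$ be the total sales of the three $H$ products in market $\omega$. Adding the four capacity constraints gives $2H+2y(A)+2y(B)\le8\alpha+1$. The market therefore earns

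$$2H+y(A)+y(B)\le8\alpha+1-\alpha/60.$$

We replace its sales with $(b-y(e_\omega))/2$ units each of $H_{13}$ and $H_{24}$. This is feasible and earns $8\alpha-2y(e_\omega)$. Every $e_\omega$ with $\omega\in\{0,1\}^n$ uses one of the two gates of coin $n$, so these variables add up to at most $8\alpha$. The optimal value in the preliminary network is $L(c,\Lambda)-\kappa$. Making the replacement in all markets, we obtain

$$L(c,\Lambda)-R_K\ge2^n\Big(\frac\alpha{60}-1\Big)-16\alpha\ge\frac{2^n\alpha}{C}.\tag{14}$$

Proposition 2 gives $V\ge R_0\ge L(c,\Lambda)-C\sqrt\alpha f_\Sigma$. Combining this with (4), (12) and (14),

$$1-\frac{R_K}V\ge\frac{V-R_K}{L(c,\Lambda)}\ge\frac1C\cdot\frac{2^n}{2^n+n^2\sqrt\alpha}-\frac C{\sqrt\alpha}.$$

When $n_0$ is large enough, the second term is at most half of the first. □

Taking $n=\lfloor\log\min\{K,\alpha\}\rfloor$ gives the lower bound in (6). Taking $n=\lfloor\log(\sqrt\alpha\log^2\alpha)\rfloor$ gives, for large $\alpha$, a single problem on which every $K\ge\sqrt\alpha\log^2\alpha$, including $K=\infty$, loses a constant fraction of the revenue. On the same problem, $K=0$ and $K=1$ lose only a fraction $O(1/\sqrt\alpha)$.

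The large fares in the coins can be avoided if a few legs may exceed the bound in (A2). We take $d=0$ and $n=\lceil\log(\alpha\log^3\alpha)\rceil$. In each coin, we replace $2b$ with $(4nb)^2$ in the capacity of $I_0$, in $\Lambda_s$, and in the definition of what the coin shows. All fares then lie in $[1,8]$. The bound (11) still holds and $q/\pi\to0$, so (14) follows as before. We now have $L(c,\Lambda)\le C2^n\alpha$, and the proof of Lemma 8 below gives $V\ge L(c,\Lambda)-C(2^n\sqrt\alpha+n^2\alpha)$. Thus, for large $\alpha$, every $K\ge2\alpha\log^3\alpha$ loses a constant fraction of the revenue even with bounded fares.

## 5 Bid Prices That Are Computed Once

We turn to the version of the heuristic covered by the asymptotic result of Topaloglu (2007). The next lemma uses the overbooking argument from his Proposition 3, which goes back to Talluri and van Ryzin (1998).

**Lemma 8** *Consider a problem in $\mathcal P^\alpha$, and let $y^0$ be optimal for $L(c,\Lambda)$. Accepting each request for product $j$ independently with a fixed probability $z_j$, subject to capacity, earns an expected revenue of at least*

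$$L(c,\Lambda)-2\sum_j\phi_j\,|\Lambda_jz_j-y_j^0|-C\sqrt\alpha f_\Sigma.$$

**Proof** The numbers $W_j$ of attempted sales are independent Poisson variables with means $\Lambda_jz_j$. We charge each blocked attempt to a leg that is full. The revenue is then at least

$$\sum_jf_jW_j-\sum_iF_i\Big[\sum_ja_{ij}W_j-c_i\Big]^+.$$

The variance of $\sum_ja_{ij}W_j$ is at most $32\alpha$. Since $y^0$ is feasible, the expected excess on leg $i$ is at most $\sum_ja_{ij}|\Lambda_jz_j-y_j^0|+\sqrt{32\alpha}$. The result follows from (1). □

In particular, $B_0/V\ge1-C/\sqrt\alpha$ throughout $\mathcal P^\alpha$. The next proposition shows that, once samples are used, a uniform guarantee extends only to networks of logarithmic size.

**Proposition 9** *(a) For every problem in $\mathcal P^\alpha$ with $m$ legs and every finite $K\ge1$, we have $B_K/V\ge1-C2^m\sqrt{K/\alpha}$.*

*(b) For every sufficiently large $\alpha$, there is a problem in $\mathcal P^\alpha$ with stationary arrivals and at most $3\log\alpha+14$ legs such that*

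$$B_K/V\le2^{-K}+C/\sqrt\alpha\qquad\text{for all }1\le K\le\infty.$$

*Its deterministic linear program has a unique primal solution, and the bound holds for every selection of optimal dual solutions.*

**Proof** For (a), we use the following theorem of Cook, Gerards, Schrijver and Tardos (1986). Let $M$ be an integer matrix with $p$ columns whose subdeterminants are at most $D$ in absolute value. If $\max\{f\cdot y:My\le u\}$ and $\max\{f\cdot y:My\le u'\}$ both have optimal solutions, then every optimal solution of the first is within $pD\|u-u'\|_\infty$, in the maximum norm, of an optimal solution of the second.

For (3), we have $p\le4m$, and Hadamard's inequality allows $D=3^{m/2}$. We let $\xi=\max_{j,k}|N_j^k-\Lambda_j|$, so that $\mathbb E\{\xi\}\le\sqrt{32mK\alpha}$. Each sample has an optimal solution $y^k$ within $pD\xi$ of $y^0$.

If $r_j(\bar\mu)>0$, then $y_j^k=N_j^k$ for some $k$. If $r_j(\bar\mu)<0$, then $y_j^k=0$ for some $k$. The acceptance probabilities therefore satisfy $|\Lambda_jz_j-y_j^0|\le(pD+1)\xi$. Lemma 8, (1), (4) and $m^{3/2}3^{m/2}\le C2^m$ prove (a).

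For (b), we take one coin of depth $d=\lceil\log b\rceil$, so that every sample shows either 0 or 1. We add one leg with capacity $\alpha$, for a total of $3d+5$ legs. We also add three products.

- Product $P$ is plentiful, uses only the new leg and has fare $\alpha^2$.
- Product $P'$ is plentiful, uses the new leg and $G^0$, and has fare $\alpha^2+1$.
- Product $Q$ uses only $G^0$, has fare 2 and has expected demand $\alpha$.

All arrival rates are constant. Lemma 3 applies, because a seat on $G^0$ can be freed by dropping $Q$ or by exchanging $P'$ for $P$. The vector $\Lambda$ shows 0. The deterministic linear program thus has a unique solution, in which $y^0(P')=y^0(Q)=\alpha$ and $y^0(P)=0$. In particular, a tie never leads to a sale of $P$.

We call a sample *regular* if it is ample and $1\le N_Q\le2\alpha$. For large $\alpha$, a sample is irregular with probability $q\le e^{-\alpha/4}$. In a regular sample, neither $P$ nor $P'$ has all of its demand served, so both margins are at most zero. They satisfy $r_{P'}(\mu)=r_P(\mu)+1-\mu_{G^0}$.

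- If the coin shows 0, then $G^0$ carries at most $3\alpha<b$ units. Hence, $\mu_{G^0}=0$ and $r_P(\mu)\le-1$.
- If the coin shows 1, then $Q$ is not served. Hence, $\mu_{G^0}\ge2$ and $r_{P'}(\mu)\le-1$.

Suppose that $K\le\alpha$. If all samples are regular and at least one shows 1, then neither $P$ nor $P'$ is ever sold. By (10), this event fails with probability at most

$$Kq+\Big(\frac12+\frac1{3\sqrt b}\Big)^K\le2^{-K}+\frac C{\sqrt\alpha}.$$

Suppose next that $\alpha<K<\infty$. By Chebyshev's inequality, each face is shown by at least $K/4$ regular samples with probability at least $1-C/\alpha$. By Markov's inequality, the irregular samples add less than $K/4$ to each sum of margins with probability at least $1-4(\alpha^2+1)q$. Both average margins are then negative. If $K=\infty$, then both are at most $-1/3+(\alpha^2+1)q<0$.

The products other than $P$ and $P'$ earn at most $C\alpha2^d\le C\alpha^2$. Therefore, $B_K\le(2^{-K}+C/\sqrt\alpha)\alpha^3$. Selling only $P$ shows that $V\ge(1-e^{-\alpha})\alpha^3$, which completes the proof. □

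## 6 Bid Prices with a Tolerance

Both lower bounds rely on average margins that are very small compared with the fares. For $\epsilon\in(0,1]$, we modify the heuristic by treating a request for product $j$ as a tie whenever $|r_j(\bar\mu)|\le\epsilon\phi_j$. We let $R_K^\epsilon$ and $B_K^\epsilon$ be the expected revenues with and without recomputation.

**Proposition 10** *For every problem in $\mathcal P^\alpha$ and all $1\le K\le\infty$, we have $\min\{R_K^\epsilon,B_K^\epsilon\}/V\ge1-C/(\epsilon\sqrt\alpha)$.*

**Proof** We fix $x$ and $t$, and we write $\ell=\Lambda(t)$ and $\gamma(\mu)=g(\mu;x,\ell)-L(x,\ell)\ge0$. Each sample satisfies

$$g(\mu^k;x,\ell)\le L(x,N^k)+\sum_jf_j[\ell_j-N_j^k]^+.$$

Since $L(x,\cdot)$ is concave and $\gamma$ is convex, (2) gives

$$\mathbb E\{\gamma(\bar\mu)\}\le4h(t)f_\Sigma.\tag{15}$$

Without recomputation, (5) implies $\epsilon\sum_j\phi_j|\Lambda_jz_j-y_j^0|\le\gamma(\bar\mu)$. The bound for $B_K^\epsilon$ follows from Lemma 8, (4) and (15).

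With recomputation, we let $\nu=\nu(x,t)$. We let $\mathcal O$ be the set of products for which $|r_j(\bar\mu)|>\epsilon\phi_j$ and $r_j(\bar\mu)\,r_j(\nu)<0$. Any other product either has $\hat z_j=y_j^0/\ell_j$ or contributes nothing to $\Delta(\hat z,\nu,\ell)$. By (5),

$$\Delta(\hat z,\nu,\ell)\le\gamma(\nu)+\sum_{j\in\mathcal O}\ell_j\,|r_j(\nu)|.$$

The quantity $u^++v^+-(u+v)^+$ is nonnegative, and it equals $\min\{|u|,|v|\}$ when $uv<0$. Using $|r_j(\nu)|\le\phi_j$, we obtain

$$\epsilon\sum_{j\in\mathcal O}\ell_j\,|r_j(\nu)|\le\gamma(\nu)+\gamma(\bar\mu)-2\gamma\Big(\frac{\nu+\bar\mu}2\Big)\le\gamma(\nu)+\gamma(\bar\mu).$$

By (7) and (15), $\Delta(z(t),\nu,\ell)\le8h(t)f_\Sigma/\epsilon$. Lemma 1 and (4) complete the proof. □

Our lower bounds are worst-case statements. The networks are designed for the purpose and change with $\alpha$, and the constants are large. The bounds are therefore consistent with the theorem and the experiments of Topaloglu (2007). We have not closed the factor of $\log^2K$ in (6). We also do not know whether the nearly linear growth in $K$ occurs with stationary arrivals or on single-hub networks.
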